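# Virtual leaders for safe formation tracking with actuation independent of the number of leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Followers are often placed around the geometric center of $N_L$ leaders in order to stay in their convex hull. The margin guaranteed by this point is only $1/N_L$ of the width of the hull. We study what other causal references can achieve for $m$-th order integrators in $\mathbb R^d$. We assume that the leader states are available and that only their $m$-th derivatives are bounded. First, we replace any number of leaders by $O(\varepsilon^{-(md-1)})$ virtual leaders, which stay in the hull and reproduce it within a fraction $\varepsilon$ of its width in every direction. Their $m$-th derivatives are bounded independently of $N_L$. For $m\le2$ and large $N_L$, the exponent is optimal. Second, the supremum of the margins that a single reference with bounded actuation can guarantee is $\max\{1/N_L,2^{-md}\}$. Third, if the hull always contains a ball of radius $R$, any formation of radius below $2^{1-md}R$ can be kept inside it from a prescribed time on. This constant is sharp for $N_L\ge 2^{md}+d+1$. The observers are explicit and Zeno-free when an arbitrarily small additive tolerance is allowed. A nonconstructive limit removes the tolerance.

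**Keywords:** Formation control; Containment control; Leader-follower; Modulating functions; Fundamental limits

## I. Introduction

In containment control, a group of followers has to remain in the convex hull of a group of leaders [2]–[4]. The hull serves as the safe region, since only the leaders sense the environment. If the followers must also hold a formation, they need a common reference that lies well inside the hull and is smooth enough for their actuators.

Aldana-López et al. [1] propose the geometric center of the leaders for this purpose. They compute it by a prescribed time with a modulated version of the EDCHO protocol [5]. Exact observers for other fixed combinations of the leaders are now available [6]. A fixed combination is as smooth as the leaders, but says little about the safe region. If all leaders but one gather on one side of the hull, the geometric center lies at $1/N_L$ of the width from the boundary.

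Objects defined by the hull itself do not degrade with $N_L$. Examples are its centroid and small subsets of leaders that approximate it [7]. However, the centroid of a thin hull can move arbitrarily fast, and the subsets change by jumps. A robot with bounded input cannot track either one.

In this work we show that smoothness and independence of $N_L$ are compatible, and we determine the price. The leaders may maneuver arbitrarily subject to a bound on their $m$-th derivative, and the observer has access to their states.

- A number of smooth virtual leaders that does not depend on $N_L$ reproduces the whole hull to any relative accuracy. The order of this number is optimal for $m\le2$ and large $N_L$ (Theorem 2).
- No reference with bounded actuation guarantees a larger relative margin than the geometric center if $N_L\le2^{md}$. For more leaders, the supremum of the margins is $2^{-md}$ (Theorem 3).
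- For large teams, this gives the sharp size of a formation that can be kept in the hull (Theorem 4).

All the observers come from one construction, in which modulating functions vary the weights of the leaders on several time scales. The impossibility results hold for every causal observer, distributed or not. They use the fact that the size of the hull is not bounded in advance.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$. We write $D=md$ and $\operatorname{osc}_i x_i=\max_i x_i-\min_i x_i$. The letter $c$ denotes positive constants that depend only on $m$ and $d$. The simplex of convex weights on the leaders is $\Delta$. The space of $\mathbb R^d$-valued polynomials of degree less than $m$ is $\mathcal P$, which has dimension $D$. All Taylor polynomials are taken in $\mathcal P$.

The modulating function $\kappa$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $[0,1]$ it is $\int_0^t s^m(1-s)^m\,ds$, normalized so that $\kappa(1)=1$.

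## II. Problem statement

Consider $N_L\ge2$ leaders with positions $\mathbf p_i(t)\in\mathbb R^d$, convex hull $H(t)$ and geometric center $\bar{\mathbf p}(t)$. The followers have positions $\mathbf x_j(t)$ and dynamics
$$\mathbf x_j^{(m)}(t)=\mathbf u_j(t),\qquad m\ge1. \tag{1}$$

**Assumption 1.** For a known $L>0$, every $\mathbf p_i^{(m-1)}$ is $L$-Lipschitz on $[0,\infty)$.

Statements about $m$-th derivatives are understood almost everywhere. The assumption made in [1] after the deadline has this form, with $m+1$ in place of $m$.

**Definition 1.** An *observer* is a deterministic map from the leader trajectories to outputs $\mathbf y_1,\dots,\mathbf y_{N_V}$, called *virtual leaders*. It is causal: the outputs on $[0,t]$ depend only on the leader positions and their first $m-1$ derivatives on $[0,t]$. It has *actuation* $U$ if every $\mathbf y_a^{(m-1)}$ is $U$-Lipschitz whenever Assumption 1 holds.

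**Definition 2.** An observer has *coverage* $\alpha$ with *tolerance* $e\ge0$ if, whenever Assumption 1 holds, all outputs lie in $H(t)$ and
$$\max_a \mathbf v^T\mathbf y_a(t)-\min_i\mathbf v^T\mathbf p_i(t)\ \ge\ \alpha\operatorname{osc}_i\mathbf v^T\mathbf p_i(t)-e\|\mathbf v\| \tag{2}$$
for all $\mathbf v\in\mathbb R^d$ and $t\ge0$. If no tolerance is mentioned, then $e=0$.

For a single output $\mathbf y$, coverage $\alpha$ means $\mathbf y+\alpha(H-H)\subseteq H$. Thus $\alpha$ is the margin between $\mathbf y$ and each supporting hyperplane, relative to the width of the hull in that direction. The geometric center has coverage $1/N_L$ and actuation $L$.

For several outputs with convex hull $\hat H$, coverage $1-\varepsilon$ means $\hat H\subseteq H\subseteq \hat H+\varepsilon(H-H)$.

The problem is to find which coverage is possible when neither $N_V$ nor $U$ may grow with $N_L$.

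## III. Modulated virtual leaders

For $w\in\Delta$, let $\mathbf p_w=\sum_i w_i\mathbf p_i$. Let $P_i^t$ and $P_w^t$ be the Taylor polynomials of $\mathbf p_i$ and $\mathbf p_w$ at time $t$.

The points $P_i^t$ form a cloud in $\mathcal P$. The leaders need a long time to reshape the long directions of this cloud, but can reshape its short directions quickly. The observer therefore positions its outputs slowly along the long directions. It corrects the short directions faster, using changes of weights that leave the long coordinates fixed.

We scale lengths so that $L=1$. The design parameters are an integer $q\ge1$, an accuracy $\varepsilon\in(0,1)$ and a smallest time scale $h>0$. Set
$$\gamma_K=3\sqrt m\,K^m,\qquad \nu=2^{D+1}D,\qquad b=\gamma_1(\nu+2\sqrt m),\qquad \theta=(2b)^{-4},$$
$$\Lambda=4D(\nu\gamma_{2b}+2\sqrt m)(2q+2)^D/\varepsilon,\qquad A_j=\Lambda^{D+1-j}.$$

### A. Time scales of the hull

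For $r>0$, define the Euclidean norm
$$|P|_{t,r}^2=\sum_{\mu=0}^{m-1}r^{-2(m-\mu)}\|P^{(\mu)}(t)\|^2 \tag{3}$$
on $\mathcal P$. The dual norm of a linear functional $\varphi$ is also written $|\varphi|_{t,r}$. The width of the cloud along $\varphi$ is $W_t(\varphi)=\operatorname{osc}_i\varphi(P_i^t)$.

We approximate $W_t$ by a Euclidean seminorm. Among the vectors $P_i^t-P_1^t$, repeatedly select one that is farthest, in $|\cdot|_{t,1}$, from the span of those already selected. This gives a basis $V_1,V_2,\dots$ of their span. Back substitution writes each $P_i^t-P_1^t$ in this basis with coefficients of size at most $2^D$. Hence $\|\varphi\|_t^2=D^{-1}\sum_l\varphi(V_l)^2$ satisfies
$$\|\varphi\|_t\le W_t(\varphi)\le\nu\|\varphi\|_t. \tag{4}$$

Let $\varphi_1,\dots,\varphi_D$ be orthonormal for $|\cdot|_{t,r}$ and orthogonal for $\|\cdot\|_t$. Order them so that the singular values $\sigma_j(t,r)=\|\varphi_j\|_t$ are nonincreasing. Let $\Phi_k(t,r)$ be the span of the first $k$.

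By the Courant–Fischer formula, $\sigma_j$ is continuous in $r$ and $r\sigma_j$ is nonincreasing in $r$. We can therefore define, for $k=0,\dots,D$,
$$\rho_k(t)=\min\{r\ge h:\ \sigma_j(t,r)\le A_j\ \text{ for all } j>k\}. \tag{5}$$
Note that $\rho_0\ge\dots\ge\rho_D=h$.

### B. The observer

The observer is a tree of *blocks*. A block has a level $k\in\{0,\dots,D\}$, a constant weight vector $w$ and a launch time $t_0$. The root has level $0$, uniform weights and launch time $0$. Its outputs are the outputs of the observer.

A block of level $D$ outputs $\mathbf p_w$. A block of level $k<D$ updates at $t_0$ and at the times $t_{n+1}=t_n+\theta r_n$, where $r_n=\rho_k(t_n)$. At $t_n$ it creates a list of trajectories $G_n$, called a *generation*, as follows.

1. If $r_n=h$, then $G_n$ consists of $\mathbf p_w$.
2. Otherwise, take the largest $j>k$ with $\sigma_j(t_n,r_n)=A_j$, which exists by continuity. Use the functionals $\varphi_s$ of $(t_n,r_n)$. Starting from $w$, *split* every current weight vector along $\varphi_s$, for $s=k+1,\dots,j$ in turn. Launch a block of level $j$ for each resulting vector. Their outputs form $G_n$.

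To split $u$ along $\varphi_s$, call $z\in\Delta$ feasible if $P_z^{t_n}$ and $P_u^{t_n}$ agree on $\varphi_1,\dots,\varphi_{s-1}$. Let $u^-$ and $u^+$ minimize and maximize $\varphi_s(P_z^{t_n})$ over feasible $z$. Replace $u$ by the vectors
$$u^-+\frac{a}{q+1}(u^+-u^-),\qquad a=1,\dots,q. \tag{6}$$
When $s=D$, keep only $a=1$ and $a=q$. All ties are broken by a fixed rule.

To *fade* from $G$ to $G'$ on $[t_n,t_{n+1}]$ means to output
$$G(t)+\kappa\Big(\frac{t-t_n}{t_{n+1}-t_n}\Big)\big(G'(t)-G(t)\big). \tag{7}$$
Put $G_{-2}=G_{-1}=G_0$. If $q=1$, the block has one output, which fades from $G_{n-1}$ to $G_n$ on $[t_n,t_{n+1}]$.

If $q\ge2$, the block has $N_k=4(2q)^{D-1-k}$ outputs, arranged in two equal banks. A generation has $1$, $q^{j-k}N_j$ (if $j<D$) or $2q^{D-1-k}$ (if $j=D$) entries. Each of these is at most $N_k/2$, and we pad to $N_k/2$ by repetition. On $[t_n,t_{n+1}]$, bank $n \bmod 2$ fades from $G_{n-2}$ to $G_n$, while the other bank *holds* $G_{n-1}$.

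In both cases, $G_n$ is used only within $[t_n,t_{n+3}]$, and its blocks are then discarded.

**Theorem 1.** *Let Assumption 1 hold. The observer has one output if $q=1$ and $4(2q)^{D-1}$ outputs if $q\ge2$. It has*
$$\text{actuation } U=c\,q^{D^2}\varepsilon^{-D}L,\qquad \text{coverage } (1-\varepsilon)\Big(\frac q{q+1}\Big)^D,\qquad\text{tolerance } Uh^m .$$
*Moreover, there exists an observer with the same number of outputs, actuation and coverage, and with zero tolerance.*

*Proof.* See Appendix A. ∎

**Remark 1.** At most $cq^D$ blocks run at once, and the updates of each block are at least $\theta h$ apart. Since the tree has depth at most $D$, there is no Zeno behaviour. Each split solves two linear programs with at most $D$ equality constraints, which takes $O(N_L)$ operations for fixed $D$ [15]. These statements do not extend to the zero-tolerance observer, which is a limit as $h\to0$.

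**Remark 2.** On a connected network with ideal links, the leader states can be relayed, and all followers then compute the same outputs. Basic solutions of the linear programs have at most $D$ nonzero entries. Between updates, it therefore suffices to know $\bar{\mathbf p}$ and $cq^D$ of the leaders. An update examines all leaders, so we do not claim the constant message size of [1].

## IV. Safe multi-leader formation tracking

The impossibility statements in this section hold even if the requirements are imposed only after a given deadline $T_c$.

### A. Reproducing the hull

**Theorem 2.** *Let Assumption 1 hold and $\varepsilon\in(0,1)$.*

*(i) For every $N_L$, there is an observer with coverage $1-\varepsilon$, at most $c\,\varepsilon^{-(D-1)}$ outputs and actuation $c\,\varepsilon^{-D(D+1)}L$.*

*(ii) Let $m\le2$, $D\ge2$, $\varepsilon\le1/66$ and $N_L\ge\varepsilon^{-(D-1)}$. Every observer with coverage $1-\varepsilon$, finite tolerance and finite actuation has at least $(66\varepsilon)^{-(D-1)}$ outputs.*

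*Proof.* For (i), apply Theorem 1 with accuracy $\varepsilon/2$ and $q=\lceil2D/\varepsilon\rceil$. For (ii), see Appendix C. ∎

Part (i) needs no lower bound on the thickness of the hull and no upper bound on its diameter.

### B. The safest reference

**Theorem 3.** *Let Assumption 1 hold.*

*(i) For every $\varepsilon\in(0,1)$, there is a single-output observer with coverage $(1-\varepsilon)2^{-md}$ and actuation $c\,\varepsilon^{-md}L$.*

*(ii) No single-output observer with finite actuation and finite tolerance has coverage greater than $\max\{1/N_L,2^{-md}\}$.*

*Hence, the geometric center has optimal coverage if and only if $N_L\le2^{md}$.*

*Proof.* Part (i) is Theorem 1 with $q=1$. For (ii), see Appendix D. ∎

### C. Formation tracking

Let $\mathbf f_j$ be fixed formation displacements, and let $\mathbf y$ be the output for $q=1$. Let $Q_j$ be the Taylor polynomial of $\mathbf x_j-\mathbf y-\mathbf f_j$ at $t=0$. Given $T_c>0$, consider
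$$\mathbf u_j(t)=\mathbf y^{(m)}(t)+\frac{d^m}{dt^m}\Big[\big(1-\kappa(t/T_c)\big)Q_j(t)\Big]. \tag{8}$$

**Theorem 4.** *Let Assumption 1 hold, and suppose that $H(t)$ contains a ball of known radius $R>0$ at every $t$.*

*(i) Let $\|\mathbf f_j\|\le R_f<2^{1-md}R$ for all $j$. For suitable $\varepsilon,h>0$, the input (8) gives $\mathbf x_j=\mathbf y+\mathbf f_j\in H$ and $\|\mathbf u_j\|\le CL$ for $t\ge T_c$. The constant $C$ depends only on $m$, $d$ and $R_f/R$.*

*(ii) Let $R_f>2^{1-md}R$ and $N_L\ge2^{md}+d+1$. No observer with finite actuation keeps both points $\mathbf y\pm R_f\mathbf e_d$ in $H$ for all such leader motions.*

*Proof.* Under (1) and (8), $\mathbf x_j-\mathbf y-\mathbf f_j=(1-\kappa(t/T_c))Q_j$, which vanishes for $t\ge T_c$. Every width of $H$ is at least $2R$. By (2), the hull contains the ball around $\mathbf y$ of radius $(1-\varepsilon)2^{1-D}R-Uh^m$. This exceeds $R_f$ if first $\varepsilon$ and then $h$ are small enough. Since $U$ does not depend on $h$, part (i) follows. For (ii), see Appendix E. ∎

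## V. Examples

### A. Herding with many shepherds

Let $N_L-1$ leaders span a long segment in the plane, and let the last leader be at distance $2R$ above its midpoint. The hull contains a ball of radius close to $R$, while the geometric center is at distance $2R/N_L$ from the boundary. For $N_L=1000$, this is $R/500$. For double integrators in the plane, Theorem 4 allows any radius below one eighth of the radius of the ball, for every $N_L$.

On the other hand, for $m=d=3$, Theorem 3 shows that the geometric center used in [1] has optimal coverage for up to $512$ leaders.

### B. Why a factor of two is lost

Let $m=1$ and $d=2$. Place two leaders at $(-S,0)$ and two at $(S,0)$, and suppose that the reference has nonnegative abscissa. The left pair now separates to $(-S,\pm R)$. This takes time $R/L$, during which the reference moves by at most $UR/L$.

For large $S$, the hull now contains a ball of radius close to $R$. However, the reference is within about $R/2$ of the boundary, because it had to choose its long coordinate before the short one was revealed. Appendix B repeats this argument over all $md$ coordinates.

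## VI. Comparison with related works

The observers in [1] and [6] use fixed weights and exchange only a few numbers per robot. Fixed convex weights cannot give coverage above $1/N_L$, since the leader with the smallest weight may separate from the rest. Our observer removes this dependence at the cost of more communication. The containment results in [2]–[4] concern convergence to the hull, rather than the best margin inside it.

For one output, (2) is a version of the safety parameter of the averaging algorithms in [14]. There, the centroid gives $1/(d+1)$ and no derivative bound is imposed. Centers of moving points with bounded velocity are studied in [9]. Shvartsman [10] builds a Lipschitz selector of convex bodies from barycenters, which is a precedent for our successive centering.

For $m=1$, Theorem 3(i) also follows, even with $\varepsilon=0$, from the Lipschitz selection theorem of Fefferman and Shvartsman [11]. The binary tree in Appendix B is inspired by the sharpness of their finiteness number $2^d$. The smooth selection theorems of [12] and [13] cover higher orders, and [13] obtains the finiteness number $2^{\dim\mathcal P}$. They select one function under convex constraints known in advance. Here the selection is causal, and (2) is not convex when there are several outputs. Patching at variable scales goes back to Whitney [16], and induction on the number of long directions appears in [11] and [12]. Our proofs do not use these theorems.

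Condition (2) with $\alpha=1-\varepsilon$ is, up to a factor of two in $\varepsilon$, the $\varepsilon$-kernel condition of [7]. For polynomial motions of degree less than $m$, applying [7] to the coefficients gives kernels of size $O(\varepsilon^{-(D-1)/2})$. Kernels with few discrete changes per update are constructed in [8]. To our knowledge, Theorem 2 gives the first kernels with bounded derivatives under unpredictable motion. For $m\le2$, it shows that the exponent is twice the one for polynomial motion.

## VII. Conclusion

The convex hull of leaders with bounded $m$-th derivative can be reproduced causally by virtual leaders whose number and actuation do not depend on the size of the team. For a single reference, the supremum of the relative margins is $\max\{1/N_L,2^{-md}\}$. The actuation constants are large and were not optimized. The optimal number of virtual leaders for $m\ge3$, and an implementation by consensus blocks alone, are not settled here.

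## Appendix

### A. Proof of Theorem 1

Recall that $L=1$. Let $K\ge1$, $r\le Kr'$ and $|t-t'|\le Kr'$. Taylor's formula gives $\|P^{(\mu)}(t')\|\le3(Kr')^{m-\mu}|P|_{t,r}$. Hence $|P|_{t',r'}\le\gamma_K|P|_{t,r}$ and, dually,
$$|\varphi|_{t,r}\le\gamma_K|\varphi|_{t',r'}. \tag{9}$$
If $|t-t'|\le r$, the Taylor remainder gives $|P_i^{t'}-P_i^t|_{t,r}\le\sqrt m$. Therefore
$$\operatorname{osc}_i\big(\varphi(P_i^{t'})-\varphi(P_i^t)\big)\le2\sqrt m\,|\varphi|_{t,r}. \tag{10}$$

**Step 1: the scales vary slowly.** Given $t$ and $t'$, put $r=\rho_k(t)+|t-t'|$ and let $j>k$. On the span of the functionals $\varphi_j,\dots,\varphi_D$ of $(t,r)$, the estimates (4), (10) and (9) give
$$\|\varphi\|_{t'}\le W_t(\varphi)+2\sqrt m|\varphi|_{t,r}\le(\nu A_j+2\sqrt m)|\varphi|_{t,r}\le bA_j|\varphi|_{t',r}.$$
By Courant–Fischer, $\sigma_j(t',r)\le bA_j$, so that $\sigma_j(t',br)\le A_j$. Thus
$$\rho_k(t')\le b\big(\rho_k(t)+|t-t'|\big).$$
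Using this in both directions, $\rho_k(t')/\rho_k(t)\in[1/(2b),2b]$ whenever $|t-t'|\le\rho_k(t)/(2b)$. In particular, $r_{n+1}\le2br_n$. Since $\theta(1+2b+4b^2)\le1/(2b)$, we obtain
$$t_{n+3}-t_n\le\frac{r_n}{2b},\qquad \frac{r_n}{2b}\le\rho_k(t)\le2br_n\quad\text{on }[t_n,t_{n+3}]. \tag{11}$$

**Step 2: actuation.** We show by downward induction on $k$ that each output $\mathbf y$ of a block with level $k$ and weights $w$ satisfies
$$\|(\mathbf y-\mathbf p_w)^{(\mu)}(t)\|\le c\Lambda^D\rho_k(t)^{m-\mu},\qquad0\le\mu\le m. \tag{12}$$
This is trivial for $k=D$.

Let $w'$ be the weights of a block launched at $t_n$, and put $Z=P_{w'}^{t_n}-P_w^{t_n}$. By construction, $\varphi_s(Z)=0$ for $s\le k$. For $s>k$, (4) and (5) give $|\varphi_s(Z)|\le W_{t_n}(\varphi_s)\le\nu\Lambda^D$. Hence $|Z|_{t_n,r_n}\le c\Lambda^D$.

By Taylor's formula and (11), $\mathbf p_{w'}$ satisfies (12) on $[t_n,t_{n+3}]$. So does every entry of $G_n$, by induction and because $\rho_j\le\rho_k$. By (11), the $\mu$-th derivative of the factor $\kappa(\cdot)$ in (7) is at most $c\rho_k(t)^{-\mu}$ in size. Leibniz's rule now gives (12) for the outputs. Their first $m-1$ derivatives match at the update times, since those of $\kappa$ vanish at $0$ and $1$.

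At the root, (12) gives $\|\mathbf y^{(m)}\|\le1+c\Lambda^D$, which is the stated actuation. Every output is a convex combination of the current leader positions, so it lies in $H(t)$.

**Step 3: shares and splitting.** For a space $\Phi$ of functionals, define the *share* of leader $i$ in $w$ as
$$s_i(w;\Phi,t)=\max\{z_i:\ z\in\Delta,\ \varphi(P_z^t)=\varphi(P_w^t)\ \ \forall\varphi\in\Phi\}.$$
By separation of convex sets, $s_i\ge\alpha$ holds for $\alpha\in[0,1]$ if and only if
$$\varphi(P_w^t)-\min_l\varphi(P_l^t)\ge\alpha\big(\varphi(P_i^t)-\min_l\varphi(P_l^t)\big)\qquad\forall\varphi\in\Phi. \tag{13}$$
All shares equal $1$ when $\Phi=\{0\}$.

Suppose that $u$ is split along $\varphi_s$, and that leader $i$ has share $\alpha$ in $u$ for $\Phi_{s-1}$. We claim that its share for $\Phi_s$ is at least $\alpha/(q+1)$ in every vector (6), and at least $\alpha q/(q+1)$ in one of them.

Take a feasible $z$ with $z_i=\alpha$. If $\varphi_s$ is constant on the feasible set, this $z$ proves the claim. Otherwise, normalize the range of $\varphi_s$ on that set to $[0,1]$, and let $x$ be its value at $z$. Suppose that
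$$a/(q+1)\in[\lambda x,\ \lambda x+1-\lambda].$$
Then the $a$-th vector agrees on $\Phi_s$ with $\lambda z+(1-\lambda)z'$ for some feasible $z'$, so its share is at least $\lambda\alpha$. For $\lambda=1/(q+1)$, the condition holds for every $a$. For $\lambda=q/(q+1)$, it holds for $a=\max\{1,\lceil qx\rceil\}$. This proves the claim.

**Step 4: shares persist.** Consider a block of level $k\ge1$ with weights $w$, launched at time $t$ and scale $r$. Then $\sigma_k(t,r)=A_k$. Let $t'$ be a time at which the block is in use, and put
$$r'=\rho_k(t'),\qquad\Phi=\Phi_k(t,r),\qquad\Phi'=\Phi_k(t',r').$$
Suppose that all shares $s_i(w;\Phi,t)$ are at least $\beta=(2q+2)^{-D}$. We claim that
$$s_i(w;\Phi',t')\ge\Big(1-\frac{\varepsilon}{2D}\Big)s_i(w;\Phi,t)\qquad\text{for all } i. \tag{14}$$

By (11) for the parent block, $|t'-t|\le r$ and $r'\le2br$. For $\varphi\in\Phi$, let $\varphi'$ be its $|\cdot|_{t',r'}$-orthogonal projection onto $\Phi'$. By (4), (5) and (9),
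$$W_{t'}(\varphi-\varphi')\le\nu A_{k+1}\gamma_{2b}|\varphi|_{t,r},$$
where the left side is zero if $k=D$. Moreover, $|\varphi|_{t,r}\le W_t(\varphi)/A_k$ on $\Phi$. Together with (10), this yields
$$\operatorname{osc}_i\big(\varphi'(P_i^{t'})-\varphi(P_i^t)\big)\le\delta\,W_t(\varphi),\qquad\delta=\frac{\nu\gamma_{2b}+2\sqrt m}{\Lambda}=\frac{\varepsilon\beta}{4D}. \tag{15}$$
Since $\delta<1$ and $W_t$ is a norm on $\Phi$, the map $\varphi\mapsto\varphi'$ is injective. Both spaces have dimension $k$, so it is onto $\Phi'$.

Let $g$ be the left side of (13). The hypothesis on the shares gives $g\ge\beta W_t(\varphi)$. When $(\varphi,t)$ is replaced by $(\varphi',t')$, each of the two differences in (13) changes by at most the left side of (15), hence by at most $\delta g/\beta$. Therefore (13) holds for $(\varphi',t')$ with $\alpha$ multiplied by
$$\frac{1-\delta/\beta}{1+\delta/\beta}\ge1-\frac{\varepsilon}{2D}.$$
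This proves (14).

The hypothesis on the shares holds for every block, by induction from the root. Indeed, a chain of blocks involves at most $D$ splits and $D$ uses of (14). Each split retains at least $1/(q+1)$ of every share, and each use of (14) retains at least $1/2$.

**Step 5: coverage.** Fix $t$ and $\mathbf v$. Let leader $i$ maximize $\mathbf v^T\mathbf p_i(t)$, and put $\psi(P)=\mathbf v^TP(t)$.

Let $q\ge2$. Descend from the root through the generations that are held at time $t$. At each split, choose a vector that retains $q/(q+1)$ of the share of leader $i$. Along this chain, including a last use of (14), that share remains at least
$$\alpha=(1-\varepsilon)\big(q/(q+1)\big)^D.$$
The descent ends in one of two ways.

*It reaches a weight vector $w$ of level $D$.* Then (14), applied at the current time $t$, gives (13) for all functionals. Taking $\varphi=\psi$ shows that $\mathbf p_w(t)$ satisfies (2) with $e=0$. Either $\mathbf p_w(t)$ is an output, or $w$ was omitted in the last split. In the latter case, it lies on the segment between two outputs, and one of these satisfies (2).

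*It reaches a generation with $r_n=h$, in a block of level $k<D$ and weights $w$.* Then $\mathbf p_w(t)$ is an output, and $s_i(w;\Phi_k(t_n,h),t_n)\ge\alpha$. Let $\varphi$ be the $|\cdot|_{t_n,h}$-orthogonal projection of $\psi$ onto $\Phi_k(t_n,h)$. Since $|t-t_n|\le h$, we have $|\psi|_{t_n,h}\le\gamma_1h^m\|\mathbf v\|$. By (4), (5) and (10),
$$\operatorname{osc}_l\big(\psi(P_l^t)-\varphi(P_l^{t_n})\big)\le c\Lambda^Dh^m\|\mathbf v\|.$$
Thus (13) for $\varphi$ implies (2) with $e=c\Lambda^Dh^m$.

For $q=1$, each split has a single result. The same bound then holds along every chain of generations in use. The output is a convex combination of the endpoints of these chains, so it also satisfies (2).

**Step 6: zero tolerance.** Fix a nonprincipal ultrafilter on the sequence $h=1,1/2,1/3,\dots$. For given leaders, the outputs lie in $H(t)$, and their $m$-th derivatives are bounded uniformly in $h$. By the Arzelà–Ascoli theorem, they are relatively compact in $C^{m-1}$ on bounded intervals. Hence they converge along the ultrafilter. The limit lies in $H(t)$, has the same actuation, and satisfies (2) with $e=0$. It is causal, because the same ultrafilter is used for all leader motions. ∎

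### B. A family of leader maneuvers

Associate $j=1,\dots,D$ with the pairs $(\ell_j,\mu_j)$ in the order
$$(1,m-1),\dots,(1,0),\ (2,m-1),\dots,(d,0).$$
For a large parameter $M$, define
$$\eta_\ell=M^{(m+1)^{d-\ell}},\qquad E_j(t)=\eta_{\ell_j}t^{\mu_j}\mathbf e_{\ell_j},\qquad\tau_j=\eta_{\ell_j}^{1/(m-\mu_j)},\qquad\tau_{D+1}=D.$$
The $E_j$ form a basis of $\mathcal P$, and $E_D=M\mathbf e_d$. Moreover, $\tau_{j+1}/\tau_j\to0$ as $M\to\infty$. The symbol $o(1)$ refers to this limit, with the actuation $U$ fixed.

We shift the time axis so that the deadline precedes $-\tau_1$. For $\xi\in\mathbb R^D$, let
$$\mathbf p[\xi](t)=\sum_{j=1}^D\xi_j\,\kappa(2+2t/\tau_j)E_j(t). \tag{16}$$
We use three facts.

**(M1)** $\|\mathbf p[\xi]^{(m)}\|\le c\|\xi\|$. Indeed, the $m$-th derivative of term $j$ vanishes outside $[-\tau_j,-\tau_j/2]$, and $\eta_{\ell_j}\tau_j^{\mu_j-m}=1$.

**(M2)** Up to time $-\tau_{k+1}$, $\mathbf p[\xi]$ depends only on $\xi_1,\dots,\xi_k$. From time $-\tau_D/2$ on, it equals $\sum_j\xi_jE_j$.

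**(M3)** If $\|\mathbf y^{(m)}\|\le U$, the first $k$ coordinates of the Taylor polynomial of $\mathbf y$ at $t$ vary by $o(1)$ over $t\in[-\tau_{k+1},D]$. Indeed, coordinate $j$ has derivative at most $U|t|^{m-1-\mu_j}/\tau_j^{m-\mu_j}$ in size. For $j\le k$, it therefore varies by at most $2U\tau_{k+1}/\tau_j$.

Fix distinct positive numbers $z_1,\dots,z_d$. Let $\Psi[\mathbf y](t)=\sum_\ell z_\ell^t\,y_\ell(t)/\eta_\ell$, and let $\mathsf S$ be the shift $(\mathsf S\Psi)(t)=\Psi(t+1)$. Put $O_j^1=\mathsf S$ and $O_j^0=-z_{\ell_j}$. For a binary word $\omega$ of length $k\le D$, define
$$\lambda_\omega(\mathbf y)=\Big(\prod_{j\le k}O_j^{\omega_j}\prod_{j>k}(\mathsf S-z_{\ell_j})\,\Psi[\mathbf y]\Big)(0).$$

We have $\Psi[E_j](t)=z_{\ell_j}^tt^{\mu_j}$. The operator $(\mathsf S-z)^\mu$ maps $z^tt^\mu$ to $\mu!\,z^{t+\mu}$, and one more factor annihilates it. This gives the following properties.

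- If $k<D$, then $\lambda_\omega=\lambda_{\omega0}+\lambda_{\omega1}$.
- $\lambda_\omega(E_j)=0$ for $j>k$, and $\lambda_\omega(E_k)\ne0$ if $k\ge1$. The numbers $\lambda_\omega(E_j)$ do not depend on $M$.
- If $k=D$, then $\lambda_\omega(\mathbf y)=\mathbf v_\omega^T\mathbf y(t_\omega)$, with $t_\omega=\sum_j\omega_j$ and $\|\mathbf v_\omega\|=O(1/M)$.

Words of length $D$ are called *scenarios*.

**Lemma 1.** *(i) Let $x_\omega$ be numbers indexed by the scenarios, with zero sum. There are vectors $\xi^\omega$, independent of $M$, such that $\lambda_\omega(\mathbf p[\xi^\omega])=x_\omega$ and $\xi_k^\omega$ depends only on $\omega_1,\dots,\omega_{k-1}$.*

*(ii) Let $\mathbf y^\omega$ have $m$-th derivatives bounded by $U$. Suppose that, for $k=1,\dots,D$, the trajectory $\mathbf y^\omega$ up to time $-\tau_{k+1}$ depends only on $\omega_1,\dots,\omega_{k-1}$. Then $\sum_\omega\lambda_\omega(\mathbf y^\omega)=o(1)$, uniformly over such families.*

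*Proof.* (i) For a shorter word $\omega$, let $x_\omega$ be the sum over the scenarios that extend it. We choose the coefficients so that
$$\lambda_\omega\Big(\sum_{j\le k}\xi_jE_j\Big)=x_\omega \tag{17}$$
for every word of length $k$. For the empty word, both sides vanish. Given (17) for $\omega$, choose $\xi_{k+1}$ to satisfy it for $\omega0$. Since $\lambda_\omega(E_{k+1})=0$, the same choice satisfies it for $\omega1$.

(ii) For a word $\omega$ of length $k\ge1$, let $Q^\omega$ be the Taylor polynomial at $-\tau_{k+1}$ in any scenario that extends $\omega$. By hypothesis, $Q^{\omega0}=Q^{\omega1}$. The functional $\lambda_\omega$ involves only the first $k$ coordinates, so (M3) gives
$$\lambda_{\omega0}(Q^{\omega0})+\lambda_{\omega1}(Q^{\omega1})=\lambda_\omega(Q^{\omega0})=\lambda_\omega(Q^\omega)+o(1).$$
For the empty word, the middle term is zero. For a scenario, (M3) gives $\lambda_\omega(\mathbf y^\omega)=\lambda_\omega(Q^\omega)+o(1)$. Summing over the tree proves the claim. ∎

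By (M2) and causality, part (ii) applies to the output of any observer with actuation $U$ when the leaders are built from part (i).

### C. Proof of Theorem 2(ii)

Take the grid of spacing $66\varepsilon$ in $[0,1]^{D-1}$ that contains the origin. It has at least two points, and its size lies between $(66\varepsilon)^{-(D-1)}$ and $N_L$. Suppose that the observer has fewer outputs than there are grid points.

Assign to each grid point a leader $\zeta\mathbf p[\xi]$, where $(\xi_1,\dots,\xi_{D-1})$ is that point and $\xi_D\in\{0,1\}$. The remaining leaders are copies of one of these. By (M1), Assumption 1 holds for some $\zeta>0$ independent of $M$.

The motion up to $-\tau_D$ does not depend on the values $\xi_D$. At that time, take the first $D-1$ Taylor coordinates of each output and divide them by $\zeta$. Some grid point $g$ is at maximum-norm distance at least $33\varepsilon$ from all these vectors. Give $\xi_D=1$ to leader $g$ and $\xi_D=0$ to the other grid points.

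From now on, divide each spatial coordinate $\ell$ by $\zeta\eta_\ell$. For $|t|\le1/4$, leader $g$ exceeds the other grid leaders by at least $3/4$ in coordinate $d$. In any other coordinate, two leaders differ by at most $5/4$. Hence leader $g$ maximizes $y_d$ and $y_d\pm y_\ell/4$, $\ell<d$, over the hull.

By (2), some output has $y_d(0)\ge1-\varepsilon-o(1)$. Let $Z$ be its Taylor polynomial at $0$ minus that of leader $g$. The Taylor remainder is $o(1)$ in the scaled coordinates. Since the output lies in the hull, for $|t|\le1/4$ and $\ell<d$ we have
$$Z_d(0)\ge-\varepsilon-o(1),\qquad Z_d(t)\le o(1),\qquad Z_d(t)+|Z_\ell(t)|/4\le o(1).$$
As $m\le2$, $Z$ is affine. Up to $o(1)$, the first two inequalities give $|\dot Z_d|\le4\varepsilon$ and $Z_d(t)\ge-2\varepsilon$. The third then gives $|Z_\ell(t)|\le8\varepsilon$, and so $|\dot Z_\ell|\le32\varepsilon$.

Thus, at time $0$, the first $D-1$ coordinates of this output are within $32\varepsilon+o(1)$ of $g$. By (M3), the same holds at $-\tau_D$. For large $M$, this contradicts the choice of $g$. ∎

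### D. Proof of Theorem 3(ii)

Let $N=\min\{N_L,2^D\}\ge2$. Partition the scenarios into nonempty classes $\Omega_1,\dots,\Omega_N$. For leader $i\le N$, apply Lemma 1(i) to
$$x_\omega=\begin{cases}1/|\Omega_i|-2^{-D},&\omega\in\Omega_i,\\-2^{-D},&\omega\notin\Omega_i,\end{cases}$$
which has zero sum. The remaining leaders copy leader $1$. Multiply all trajectories by a small $\zeta>0$, independent of $M$, so that Assumption 1 holds.

In a scenario $\omega\in\Omega_i$, the values of $\lambda_\omega$ on the leaders have minimum $-\zeta2^{-D}$ and oscillation $\zeta/|\Omega_i|$. Coverage $\alpha$ with finite tolerance therefore implies
$$\lambda_\omega(\mathbf y^\omega)\ge\zeta\big(\alpha/|\Omega_i|-2^{-D}\big)-o(1).$$
Summing over the scenarios and using Lemma 1(ii) gives $o(1)\ge\zeta(\alpha N-1)$. Hence $\alpha\le1/N$. ∎

### E. Proof of Theorem 4(ii)

Use the leaders of Appendix D with $N=2^D$, so that there is one leader per scenario. Fix $\epsilon\in(0,1)$. Take the $z_\ell$ so close to $1$ that $1-\epsilon\le|\lambda_\omega(E_D)|\le1+\epsilon$ for all scenarios. Put
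$$R'=\frac{(1-\epsilon)\zeta M}{2(1+\epsilon)}.$$
We first arrange that the hull always contains a ball of radius $R'$.

Fix a scenario $\omega$. For the leader assigned to $\omega'$, the right side of (17) at the prefix $\omega_1\cdots\omega_k$ is $1-2^{-k}$ if $\omega'$ has this prefix, and $-2^{-k}$ otherwise. The system (17) is triangular and invertible, which has two consequences for $t\ge-\tau_D/2$.

- The two leaders with prefix $\omega_1\cdots\omega_{D-1}$ differ only in $\xi_D$. They span a segment parallel to $\mathbf e_d$, of length at least $\zeta M/(1+\epsilon)$.
- The vectors of right sides take $D+1$ affinely independent values. So the hull of the coefficient vectors contains a ball whose radius does not depend on $M$. If $d\ge2$, varying only the constant terms shows that $H(t)$ contains a $(d-1)$-dimensional disc orthogonal to $\mathbf e_d$. Its radius is at least a fixed multiple of $M^2$.

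For $d\ge2$, the convex combination of the segment and the disc with weights $1-\epsilon$ and $\epsilon$ is a cylinder. For large $M$, it contains a ball of radius $R'$. For $d=1$, the segment suffices.

For earlier times, add the $d+1$ leaders
$$\mathbf p_1(t)+\big(1-\kappa(2+4t/\tau_D)\big)R'\mathbf n_l,$$
where the $\mathbf n_l$ are the vertices of a fixed simplex that contains the unit ball. They enclose a ball of radius $R'$ until $-\tau_D/2$, and coincide with leader $1$ after $-\tau_D/4$. Since $\tau_D^m=M$, they satisfy Assumption 1 for small $\zeta$, independently of $M$.

The rescaling $\mathbf p(t)\mapsto s^m\mathbf p(t/s)$, with $s^m=R/R'$, turns $R'$ into $R$ and preserves $L$ and $U$. An observer that contradicts the theorem would therefore give outputs $\mathbf y^\omega$ covered by Lemma 1(ii), with $\mathbf y^\omega\pm(R_fR'/R)\mathbf e_d\in H$. Since $E_D=M\mathbf e_d$, this implies
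$$\lambda_\omega(\mathbf y^\omega)\ge-\zeta2^{-D}+(1-\epsilon)\frac{R_fR'}{RM}.$$
Summing over the scenarios and letting $M\to\infty$ gives
$$\frac{R_f}{R}\le2^{1-D}\frac{1+\epsilon}{(1-\epsilon)^2}.$$
For small $\epsilon$, this contradicts $R_f>2^{1-D}R$. ∎
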